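# The Size of Linear Programs That Are Exact on All Subproblems of Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellmann, Mercier, and Leventhal proposed to give a binary constraint problem (BCP) a single linear relaxation that becomes exact whenever the variables left unassigned by search have tree-width at most $k$. For $n$ variables with $d$ values each, $O((nd)^{k+1})$ inequalities suffice, and they asked whether the exponent can be lowered. We show that it cannot, as long as search acts on the relaxation only by fixing the assigned variables. For every $k\ge2$ and $\varepsilon>0$, some BCPs need $(nd)^{k+1-\varepsilon}$ inequalities, whatever auxiliary variables are used. This holds on networks of maximum degree three, for all large $n$ and $3\le d\le\exp(n^{\delta})$, where $\delta=\delta(k,\varepsilon)>0$. For $k\ge3$, stable set problems already need $n^{k+1-\varepsilon}$ inequalities. If the relaxation is also told which variables are assigned, the exponent of $n$ can be made independent of $k$.

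**Keywords:** constraint programming, extended formulations, tree-width, Sherali-Adams relaxations

## 1 Introduction

A branch-and-bound solver sets up a linear program (LP) and then solves it many times, each time with some variables fixed. Fixing variables also thins out the constraint network. Even when the given problem has no useful structure, search may therefore reach subproblems of small tree-width, which can be solved in polynomial time [8]. Ideally, the LP would solve them without anyone having to recognize them.

Sellmann, Mercier, and Leventhal [16] made this a design goal for binary constraint problems (BCPs): choose $k$ in advance, and build one relaxation that is exact on every subproblem of tree-width at most $k$. In the manner of Sherali and Adams [17], they introduced a variable for each consistent assignment to each set of $k+1$ variables. Their proof used a statement about trees that was later corrected [15], but the goal is met once the new variables are linked by equations between marginals [3, 19]. For $n$ variables with $d$ values each, this takes $O((nd)^{k+1})$ inequalities. The first open question in [16] concerns this size. The exponent of $n$ is 1 for trees and already 3 for tree-width two, and the authors ask whether one can do better.

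There is reason to hope so. Each subproblem on its own has a formulation of size $O(nd^{k+1})$, as shown by Kolman and Koutecký [11], and the tree-decomposition that it needs can be found in linear time [4]. One might expect a common formulation of size $f(k,d)\,n^{O(1)}$.

Known lower bounds do not rule this out. Those in [1, 7, 9, 14] concern one polytope at a time, and no single subproblem can force more than $O(nd^{k+1})$ inequalities. The closest results are those of Chan, Lee, Raghavendra, and Steurer [6] and their successors [12, 13], which compare arbitrary LPs with Sherali-Adams relaxations. There, many objectives are optimized over the same set of solutions. Here, each subproblem has its own solutions, and the LP can exploit the values that search has fixed.

In this paper, we answer the question. For every $k\ge2$, the exponent $k+1$ is optimal, simultaneously in $n$ and in $d$, in the range $3\le d\le\exp(n^\delta)$ (Theorem 2). The hard BCPs are explicit and their networks have maximum degree three. On such networks, $O(nd^2)$ inequalities suffice for $k=1$, so the jump from exponent 1 to exponent 3 is unavoidable. For $k\ge3$, the bound $n^{k+1-\varepsilon}$ holds for stable set problems as well (Theorem 3).

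These bounds assume that search only fixes the variables that it has assigned. The assumption is necessary: if search also sets one flag per variable to report whether it is assigned, then $f(k)\,n^{O(1)}d^{k+1}$ inequalities suffice (Theorem 4). Our proof accordingly hides the subproblem from the LP, by leaving a random set of irrelevant variables unassigned.

## 2 Binary Constraint Problems and Their Subproblems

We first fix the terminology. We write $[t]=\{1,\dots,t\}$, and the *density* of a subset of a finite set is the fraction of the elements that it contains.

**Definition 1 (BCP, Subproblem).**

- A *BCP* consists of variables with finite domains and of constraints, each of which forbids some pairs of values for two variables. Its *network* joins two variables if they share a constraint. A *solution* assigns all variables and violates no constraint. We identify it with the 0/1 vector $y$ in which $y_{X,\sigma}=1$ iff $X$ takes the value $\sigma$.
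- A *subproblem* is a partial assignment $\alpha$. Its *width* is the tree-width of the network induced on the unassigned variables.

**Definition 2 (Exact Relaxation).**

- A *relaxation* $Q$ is a finite system of real linear equations and inequalities, in $y$ and any number of auxiliary variables, such that every solution extends to a feasible point. Its *size* is the number of inequalities.
- The system $Q_\alpha$ arises from $Q$ by fixing the coordinates $y_{X,\sigma}$ of all variables $X$ that $\alpha$ assigns. We call $Q$ *exact on* $\alpha$ if the projection of $Q_\alpha$ onto $y$ is the convex hull of the solutions that extend $\alpha$.
- We call $Q$ *$k$-exact* if it is exact on all subproblems of width at most $k$.

A relaxation may depend on the BCP in any way. Equations are free, and we place no limit on the coefficients or on the time needed to find them.

To *eliminate* a vertex of a graph is to make its neighbors pairwise adjacent and then delete it. We use the following standard fact. If eliminating a vertex of degree at most $k$ gives a graph of tree-width at most $k$, then the original graph has tree-width at most $k$.

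## 3 Formulations That Need No Decomposition

The upper bound is known in substance [3, 19]. We include the argument because we need it for subproblems.

**Theorem 1.** *Consider a BCP with $n$ variables, $m$ constraints, and domains of size at most $d$. It has a 1-exact relaxation of size at most $nd+md^2$. For $1\le k<n$, it has a $k$-exact relaxation of size at most $\binom n{k+1}d^{k+1}$.*

*Proof.* For each set $S$ of $k+1$ variables, introduce a probability distribution $\mu_S$ on the assignments to $S$ that violate no constraint. Require that $\mu_S$ and $\mu_{S'}$ have the same marginal on $S\cap S'$, and that the marginals on single variables are given by $y$. The only inequalities are the nonnegativity constraints.

Let $\alpha$ have width at most $k$. Take a point of $Q_\alpha$ and a tree-decomposition of the unassigned variables with bags of size at most $k+1$. Each bag inherits a distribution, and adjacent bags agree on their intersection. Sample the root bag, then sample each further bag conditionally on the values that it shares with its parent, and finally add $\alpha$. The resulting random assignment has mean $y$.

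This assignment satisfies all constraints between unassigned variables, since each of them lies in a bag. A constraint on an assigned variable $X$ is satisfied too: the distribution on its scope fixes $X$, so the other variable has positive probability only on compatible values. Thus $y$ is a convex combination of solutions that extend $\alpha$.

For $k=1$, the argument needs distributions only for the single variables and for the scopes of the constraints. $\square$

Our main result shows that the second bound is essentially tight. It also shows that a substantially smaller relaxation fails on almost all subproblems drawn from a suitable distribution.

**Theorem 2.** *For all $k\ge2$ and $0<\varepsilon\le1$, there are $\delta>0$ and $n_0$ such that the following holds whenever $n\ge n_0$ and $3\le d\le\exp(n^\delta)$. There is a BCP with at most $n$ variables, domains of size at most $d$, and a network of maximum degree three, together with a random subproblem $\alpha$ of width at most $k$, such that every relaxation of size $r$ is exact on $\alpha$ with probability at most*

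$$\frac{r+1}{2\,(nd)^{k+1-\varepsilon}}.$$

*In particular, every $k$-exact relaxation has size at least $(nd)^{k+1-\varepsilon}$.*

We construct the BCP in Section 4 and prove the bound in Section 5.

## 4 A BCP with Many Subproblems of Bounded Tree-Width

The BCP has $k+1$ classes of *hubs*, each of which can be on or off. A subproblem selects one hub per class and connects each pair of them by several routes. A hub that is on must send a signal to each later hub along one of these routes, and the signal forces the later hub off. Hence at most one selected hub is on. We will show that proving this essentially takes a separate LP inequality for each choice of the hubs and their values.

We use the parameters

$$K=k+1,\qquad L=\lceil 5K/\varepsilon\rceil,\qquad \delta=\frac1{3L+9},$$

$$\Delta=\lfloor n^{1/(L+3)}\rfloor,\qquad N=\Delta^L,\qquad D=(K+1)\ln(nd),\qquad t=\left\lceil\frac{2D}{\ln\Delta}\right\rceil .$$

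Asymptotic notation refers to $n\to\infty$ with $k$ and $\varepsilon$ fixed, and it is uniform in $d$. For large $n$,

$$D=O(\Delta^{1/3}),\qquad t<\Delta,\qquad t=o(\ln(nd)),\qquad \Delta^{-t/2}\le e^{-D},\qquad N\ge n^{1-3/L}. \tag{1}$$

We speak of *large domains* if $d\ge(nd)^{1/L}$, and then set $\Sigma=[\lfloor d/2\rfloor]$. Otherwise we speak of *small domains* and set $\Sigma=\{0,\dots,t\}$.

**Routers.** Each class $i\in[K]$ has $N$ hubs, indexed by the strings in $[\Delta]^L$. For all $i<j$ and $s\in[t]$, there is a *router* $(i,j,s)$ with layers $0,\dots,2L$, each a copy of $[\Delta]^L$. Layer $0$ consists of the hubs of class $i$, and layer $2L$ of the hubs of class $j$. The other nodes are called *switches* and belong to this router alone.

A *wire* leads from a node of layer $\ell-1$ to a node of layer $\ell$ if their strings agree outside one prescribed digit. This is digit $\ell$ for $\ell\le L$, and digit $\ell-L$ otherwise.

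Given hubs of classes $i$ and $j$ and a number $x\in[\Delta]$, *route* $x$ between them first rewrites all digits to $x$ and then rewrites them to those of the target. This is two-phase routing in the style of Valiant [18]. On route $x$, the switches in layers $1,\dots,L$ have first digit $x$, and those in layers $L,\dots,2L-1$ have last digit $x$. So the $\Delta$ routes between two given hubs share no switch and no wire.

**The network.** We now replace hubs, switches, and wires by BCP variables.

- A switch consists of two binary trees whose roots are adjacent. One has a leaf for each of the $\Delta$ incoming wires, the other for each of the $\Delta$ outgoing wires.
- For each pair $\{i,j\}$ of classes, fix a residue $g(i,j)$ modulo 3 that differs from the residues of $i$ and $j$. A hub of class $i$ has a *root*, and for each residue $g\not\equiv i$ an *arm* attached to the root. The arm is a possibly empty path with one node for each pair $\{i,j\}$ with $g(i,j)=g$, in lexicographic order of the pairs.
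- At the arm node of $\{i,j\}$ begins a *spine*, which is a path of $t$ further nodes. The $s$-th of them is adjacent to the root of a binary *port tree*. This tree has a leaf for each of the hub's $\Delta$ wires in the $s$-th router between classes $i$ and $j$.
- A wire is a path of five variables that joins its two leaves. The second and fourth are Boolean. The other three are called *checkers*.

The maximum degree is three. The number of variables is $O(tN\Delta)=O(\Delta^{L+2})$, which is at most $n/3$ for large $n$.

**The constraints.** The variables of a switch are Boolean. Its edges are implications, directed from the incoming leaves to the outgoing leaves.

A checker that is not next to a hub has the values *left*, *right*, and *broken*. The value *left* requires its predecessor to be 0, and *right* requires its successor to be 1. The value *broken* is always allowed. Thus a checker that is not broken passes on a 1.

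With large domains, all variables of a hub have domain $\Sigma$, and adjacent ones must be equal. A checker next to a hub has domain $\Sigma\times\{0,1\}$. It must record the values of the hub leaf and of the Boolean variable next to it.

With small domains, the variables of a hub of class $i$ are Boolean and its edges are implications directed away from the root, except on the spines for $j>i$. There, each node has the values *idle*, *pass*, and *fire*, where the last node lacks *pass*. A node cannot be *idle* if its predecessor is 1 or *pass*, and *fire* forces the root of the node's port tree to be 1. Checkers next to a hub are ordinary checkers, except that in the last checker before layer $2L$, the value *right* requires the hub leaf to be 0.

In both cases, all domains have size at most $d$.

**States.** We work with a product-shaped family of solutions. Give each switch one *bit*, and each wire two bits, one for each of its Boolean variables. A *state* $z$ assigns an element of $\Sigma$ to each hub and a value in $\{0,1\}$ to each bit. Let $\Omega$ be the set of all states.

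Every state defines a solution $y(z)$. All variables of a switch take the value of its bit, and the Boolean variables of a wire take the values of theirs. With large domains, all variables of a hub take the hub's value.

With small domains, a hub of class $i$ with value 0 has all its variables 0 or *idle*. If its value is $s\ge1$, then each spine for $j>i$ reads *pass* before position $s$, *fire* at position $s$, and *idle* afterwards. On these spines, all port trees other than the $s$-th are 0. All remaining variables of the hub are 1.

Finally, each checker takes a permitted value by some fixed rule that avoids *broken* whenever possible.

**The random subproblem.** We make the following choices independently.

1. Choose a uniform state $z\in\Omega$.
2. Choose a uniform hub $a_i$ in each class, and put $a=(a_1,\dots,a_K)$.
3. Choose uniform $x_1,\dots,x_t\in[\Delta]$. In router $(i,j,s)$, route $x_s$ from $a_i$ to $a_j$ is *selected*.
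4. Choose a set $\Gamma$ of bits. Independently, each switch contributes its bit with probability $1/2$, and each wire contributes one of the three nonempty subsets of its two bits, uniformly.
5. Choose *colorings* $\varphi_1,\dots,\varphi_K:\Sigma\to\{0,\dots,t\}$. With large domains, they are independent uniform functions. With small domains, they are the identity.

A bit is *pinned* if it belongs to $\Gamma$ and does not lie on a selected route. The subproblem $\alpha$ gives the variables of the pinned bits their values in $y(z)$. It assigns nothing else.

**Lemma 1.** *The subproblem $\alpha$ always has width at most $k$.*

*Proof.* Every wire outside the selected routes is cut by a pinned bit. We eliminate vertices of degree at most two, but keep the roots and arms of $a_1,\dots,a_K$. This removes the other hubs, the remains of the cut wires, and the unused parts of switches and port trees. The selected route in router $(i,j,s)$ shrinks to an edge between the $s$-th nodes of the two spines of $\{i,j\}$. These two spines now form a ladder. Eliminating it from its far end leaves one edge between the two arm nodes of $\{i,j\}$.

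We decompose the remaining graph. The central bag contains the $K$ roots, and we attach one path of bags for each residue $g$. Since $K\ge3$, some class has residue $g$, so at most $k$ of the hubs have an arm for $g$. Keep a current node on each of these arms, initially the root.

Go through the pairs with $g(i,j)=g$ in lexicographic order. For each, advance first the current node of $i$ and then that of $j$. Every advance creates a bag that holds the current nodes and the new node, so it has size at most $k+1$. The second of the two bags covers the edge for $\{i,j\}$. $\square$

**The objective.** With small domains, the hub $a_i$ is *on* if its root is 1. With large domains, it is on if the value $\sigma$ of its root has $\varphi_i(\sigma)\ne0$.

With large domains, we must also say when a checker next to a hub counts as broken. On the selected route of router $(i,j,s)$, the first checker is broken if it has a value $(\sigma,0)$ with $\varphi_i(\sigma)=s$. The last checker is broken if it has a value $(\sigma,1)$ with $\varphi_j(\sigma)\ne0$. Now set

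$$c(y)=\#\{i: a_i\text{ is on}\}-K\cdot\#\{\text{broken checkers on selected routes}\}.$$

Each event counted here depends on the value of one variable, so $c$ is linear in $y$.

The *pattern* of a state $z'$ is the vector $(\varphi_i(z'_{a_i}))_{i\in[K]}$. We write $se_i$ for the pattern with $s$ in position $i$ and 0 elsewhere.

- A state is *quiet* if its pattern is 0 and all bits on selected routes are 0.
- A state is *tight* if, for some $i\in[K]$ and $s\in[t]$, its pattern is $se_i$, all bits on the selected routes of the routers $(i,j,s)$ with $j>i$ are 1, and all other bits on selected routes are 0.

**Lemma 2.** *Every solution satisfies $c(y)\le1$. We have $c(y(z'))=0$ for quiet states $z'$, and $c(y(z'))=1$ for tight ones.*

*Proof.* If a checker on a selected route is broken, then $c(y)\le0$. Otherwise, suppose that $a_i$ is on, and let $j>i$. For some $s$, the first Boolean variable on the selected route of router $(i,j,s)$ must be 1. With large domains, $s$ is the color of the hub's value. With small domains, it is a position at which the spine fires. The checkers and switches pass this 1 along the whole route, and the last checker then forces $a_j$ to be off. So at most one selected hub is on.

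For quiet and tight states, no checker on a selected route is broken. The number of selected hubs that are on is zero and one, respectively. $\square$

Neither the hub values nor the bits on selected routes are pinned. Hence, conditionally on $a$, the $x_s$, $\Gamma$, and $\alpha$, the state $z$ is quiet with probability

$$\beta=(t+1)^{-K}\,2^{-\binom K2 t(6L-1)}=(nd)^{-o(1)}, \tag{2}$$

where the last step uses (1).

## 5 Counting the Inequalities

Following Yannakakis [20], we associate with each inequality the set of states at which it is slack. Exactness requires that, when $z$ is quiet, one of these sets contains $z$ but no tight state of the subproblem. We show that any one set rarely does so. Starting from $z$, we move inside the set, first to turn one hub on and then to send its signals.

For the first move, let $F\subseteq\Sigma^{KN}$ be a set of assignments to the hubs. Call $F$ *mobile* for $(a,\varphi)$ if there is a class $i$ such that, for every $s\in[t]$, some member of $F$ has pattern $se_i$. The second half of the next proof adapts the decomposition of a set into dense pieces from [10, 12].

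**Lemma 3.** *For every $F$, and for uniform $u\in\Sigma^{KN}$ independent of $(a,\varphi)$,*

$$\Pr[\,u\in F,\ u\text{ has pattern }0,\ F\text{ is not mobile}\,]\le\frac{(nd)^{o(1)}}{(N|\Sigma|)^K}.$$

*Proof.* For $u\in F$, let $p(u)$ be the probability over $(a,\varphi)$ that $u$ has pattern 0 and $F$ is not mobile. We first exploit the random positions of the hubs, and then the random colors of their values.

*Positions.* Let $F_i(u)$ consist of the members of $F$ that agree with $u$ outside class $i$, viewed as a subset of $\Sigma^N$. Discard $u$ if some $F_i(u)$ has density below $e^{-D}$. The discarded points have total density at most $Ke^{-D}$.

Fix any other $u\in F$. Call a hub of class $i$ *narrow* if the members of $F_i(u)$ omit at least a $1/(t+1)$ fraction of $\Sigma$ at this hub. If there are $f$ narrow hubs in class $i$, then $F_i(u)$ has density at most $e^{-f/(t+1)}$. Therefore $f\le(t+1)D$.

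Suppose that some $a_i$ is not narrow. With small domains, $F_i(u)$ takes every value at $a_i$. With large domains, it takes more than $|\Sigma|/2$ values there. These receive all colors in $[t]$, except with probability at most $t\exp(-|\Sigma|/(2t+2))\le e^{-D}$. If all colors occur and $u$ has pattern 0, then $F$ is mobile. Since the $a_i$ are independent,

$$p(u)\le\left(\frac{(t+1)D}{N}\right)^K+e^{-D}. \tag{3}$$

Both $t$ and $D$ are $(nd)^{o(1)}$, and $e^{-D}\le(N|\Sigma|)^{-K}$. For small domains, where $|\Sigma|=t+1$, this proves the lemma.

*Values.* Assume large domains, and let $M=\lceil2D(t+1)^K\rceil$. For large $n$, we have $\theta:=KM/|\Sigma|<1$. We remove pieces from $F$ as long as the remainder $F'$ has density above $\theta^K$.

To find a piece, take a largest set $T$ of hubs for which some assignment $\tau$ to $T$ is shared by at least a $(KM)^{-|T|}$ fraction of $F'$. The empty set qualifies, so $T$ exists. The piece $Z$ consists of the members of $F'$ that extend $\tau$. Its density is at most $|\Sigma|^{-|T|}$ and greater than $(KM)^{-|T|}\theta^K$. Hence $\theta^{|T|}>\theta^K$, that is, $|T|<K$. By the choice of $T$, each hub outside $T$ takes each value on less than a $1/(KM)$ fraction of $Z$.

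Fix $u\in Z$ and $a$. Some $a_i$ lies outside $T$. Greedily choose $M$ members of $Z$ that differ pairwise at every hub of $a$ outside $T$. This is possible because each chosen member excludes less than a $1/M$ fraction of $Z$.

Condition on the colors of the values that $\tau$ gives to the hubs of $a$ in $T$. If one of them is nonzero, then $u$ does not have pattern 0. Otherwise, the patterns of the $M$ chosen members are independent, and each equals a given $se_i$ with probability at least $(t+1)^{-K}$. Thus

$$p(u)\le t\exp\left(-M(t+1)^{-K}\right)\le e^{-D}.$$

We apply (3) on the final remainder, whose density is at most $\theta^K$. In total, the probability in the lemma is at most

$$\theta^K\left(\frac{(t+1)D}{N}\right)^K+(K+1)e^{-D}=\frac{(nd)^{o(1)}}{(N|\Sigma|)^K}.\qquad\square$$

For the second move, fix a set $A\subseteq\Omega$, the hubs $a$, a class $i$, and $s\in[t]$. Let $V$ be the set of all bits in the routers $(i,j,s)$ with $j>i$. Let $B\subseteq V$ consist of those that lie on selected routes, so that $|B|\le6kL$.

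A state $z\in A$ is *blocked for* $(a,i,s)$ if no member of $A$ has all three of the following properties:

- it is 1 on $B$;
- it agrees with $z$ outside $V$;
- it agrees with $z$ on $(\Gamma\cap V)\setminus B$.

For fixed $z$, this event depends only on $x_s$ and $\Gamma\cap V$. We bound its probability by an entropy argument. The underlying idea, that a dense set can restrict only a few coordinates, is also used in [6]. Here the randomness of $\Gamma$ makes it work in the presence of pinned bits.

**Lemma 4.** *The states $z\in A$ that are blocked for $(a,i,s)$ with probability greater than $\Delta^{-1/2}$ have density less than $e^{-2D}$ in $\Omega$.*

*Proof.* If $i=K$, then $B$ is empty and no state is blocked. Let $i<K$, and write $\Gamma$ for $\Gamma\cap V$. Suppose that the set $A'$ of the states in question has density at least $e^{-2D}$, and let $z$ be uniform in $A'$. For disjoint $X,Y\subseteq V$, define

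$$h(X\mid Y)=|X|\ln2-H(z_X\mid z_Y,z_{\mathrm{out}}),$$

where $H$ is Shannon entropy in natural units and $z_{\mathrm{out}}$ is the part of $z$ outside $V$. This quantity is nonnegative, obeys the chain rule, and is nondecreasing in $Y$. The density of $A'$ gives $h(V\mid\emptyset)\le2D$. So for every $\Gamma$,

$$\sum_{v\in V\setminus\Gamma}h(v\mid\Gamma)\le h(V\setminus\Gamma\mid\Gamma)\le2D.$$

Let $w(v)$ be the expectation over $\Gamma$ of the quantity that equals $h(v\mid\Gamma)$ if $v\notin\Gamma$, and 0 otherwise. Then $\sum_{v\in V}w(v)\le2D$.

Fix $B$ and $\Gamma$. If $z$ is blocked, then the distribution of $z_B$ given $z_{\Gamma\setminus B}$ and $z_{\mathrm{out}}$ misses the all-ones string, because $A'\subseteq A$. Its entropy is then at most $\ln(2^{|B|}-1)\le|B|\ln2-2^{-|B|}$. By the chain rule and monotonicity,

$$\Pr_z[z\text{ is blocked}]\le2^{|B|}\,h(B\mid\Gamma\setminus B)\le2^{|B|}\sum_{v\in B}h\bigl(v\mid(\Gamma\cup B)\setminus\{v\}\bigr). \tag{4}$$

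Next we average over $\Gamma$. The set $B$ consists of the bits of entire wires and switches, so $\Gamma\setminus B$ is independent of $\Gamma\cap B$. For $v\in B$, the event $\Gamma\cap B=B\setminus\{v\}$ has probability at least $2^{-|B|}$, since each switch contributes a factor $1/2$ and each wire a factor $1/3$. On this event, $\Gamma=(\Gamma\cup B)\setminus\{v\}$. Consequently,

$$\mathbb E_\Gamma\,h\bigl(v\mid(\Gamma\cup B)\setminus\{v\}\bigr)\le2^{|B|}\,w(v).$$

Finally we average over $x_s$. The $\Delta$ possible sets $B$ are pairwise disjoint, so (4) gives

$$\Pr_{z,\,x_s,\,\Gamma}[z\text{ is blocked}]\le4^{6kL}\,\frac{2D}{\Delta}.$$

By (1), this is at most $\Delta^{-1/2}$ for large $n$, which contradicts the definition of $A'$. $\square$

The bound $\Delta^{-1/2}$ alone would be far too weak. The $t$ routers between each pair of classes give us $t$ independent attempts.

Say that $A$ *separates* if $z$ is quiet, $z\in A$, and $A$ contains no tight state that agrees with $z$ on the pinned bits.

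**Lemma 5.** *Every fixed set $A\subseteq\Omega$ separates with probability at most $(nd)^{o(1)}(N|\Sigma|)^{-K}$.*

*Proof.* Remove from $A$ the exceptional states of Lemma 4 for all triples $(a,i,s)$, and call the result $A^\circ$. The removed states have density at most $N^KKt\,e^{-2D}\le e^{-D}$.

Let $F$ be the set of hub assignments that, together with the bits of $z$, form a member of $A^\circ$. We apply Lemma 3 for each value of these bits. It shows that the probability that $z\in A^\circ$, that $z$ has pattern 0, and that $F$ is not mobile is at most $(nd)^{o(1)}(N|\Sigma|)^{-K}$.

Now fix $z$, $a$, and $\varphi$ such that $F$ is mobile. There are a class $i$ and states $z^1,\dots,z^t\in A^\circ$ that have the same bits as $z$ and the patterns $e_i,2e_i,\dots,te_i$. We choose them before drawing $x_1,\dots,x_t$ and $\Gamma$.

Each $z^s$ is blocked for $(a,i,s)$ with probability at most $\Delta^{-1/2}$. These $t$ events are independent, because they depend on different $x_s$ and on the parts of $\Gamma$ in different routers. By (1), all of them occur with probability at most $e^{-D}$.

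Suppose that $z$ is quiet and some $z^s$ is not blocked, and let $z'\in A$ witness this. Then $z'$ has pattern $se_i$ and is 1 on the selected routes of the routers $(i,j,s)$. In all other routers it has the same bits as $z$, so it is 0 on the other selected routes. It also agrees with $z$ on all pinned bits. Hence $z'$ is tight, and $A$ does not separate.

Adding the three bounds and using $e^{-D}\le(N|\Sigma|)^{-K}$ proves the lemma. $\square$

*Proof of Theorem 2.* Let $Q$ be a relaxation with the inequalities $q_1\ge0,\dots,q_r\ge0$, and let $q_0$ be the constant 1. For each state $z'$, fix one feasible point $\bar y(z')$ of $Q$ that extends $y(z')$. Define

$$A_\ell=\{z'\in\Omega:q_\ell(\bar y(z'))>0\}\qquad(0\le\ell\le r).$$

These sets do not depend on any of our random choices.

Assume that $Q$ is exact on $\alpha$ and that $z$ is quiet. By Lemma 2, the inequality $c\le1$ is valid on $Q_\alpha$, which is nonempty because it contains $\bar y(z)$. Farkas' lemma gives multipliers $\lambda_\ell\ge0$ such that

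$$1-c=\sum_{\ell=0}^r\lambda_\ell\,q_\ell\qquad\text{on }Q_\alpha.$$

At $\bar y(z)$, the left side is 1. So some $\ell$ has $\lambda_\ell>0$ and $z\in A_\ell$. If $z'$ is tight and agrees with $z$ on the pinned bits, then $\bar y(z')$ lies in $Q_\alpha$ and the left side is 0 there. Hence $z'\notin A_\ell$. This shows that $A_\ell$ separates.

By (2) and Lemma 5,

$$\beta\cdot\Pr[Q\text{ is exact on }\alpha]\le(r+1)\,\frac{(nd)^{o(1)}}{(N|\Sigma|)^K}.$$

With large domains, $N|\Sigma|\ge n^{1-3/L}d/3$. With small domains, $d<(nd)^{1/L}$ and $N\ge n^{1-3/L}$. In both cases, $N|\Sigma|\ge(nd)^{1-4/L}$ for large $n$. Since $4K/L\le4\varepsilon/5$, we obtain

$$\Pr[Q\text{ is exact on }\alpha]\le(r+1)\,(nd)^{-K+4\varepsilon/5+o(1)},$$

which gives the stated bound for large $n$. By Lemma 1, this probability is 1 when $Q$ is $k$-exact. $\square$

## 6 Stable Set Problems

The stable set problem of a graph is the BCP with a Boolean variable for each vertex, in which each edge forbids the pair $(1,1)$. It is a packing problem, the type for which Bienstock and Ozbay [3] related tree-width to Sherali-Adams relaxations. From width three on, it already requires the full exponent.

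**Theorem 3.** *For all $k\ge3$ and $0<\varepsilon\le1$, and all sufficiently large $n$, there is a graph with at most $n$ vertices and maximum degree three such that every $k$-exact relaxation of its stable set problem has size at least $n^{k+1-\varepsilon}$.*

*Proof.* Take the BCP of Section 4 with $d=3$, which has small domains. Each of its constraints forbids exactly one pair of values. Form the graph $G$ with one vertex for each value of each variable. The values of a variable form a clique, and each forbidden pair forms an edge. Then $G$ has at most $n$ vertices.

A value of a two-valued variable occurs in at most two forbidden pairs, and a value of a three-valued variable in at most one. So $G$ has maximum degree three.

The solutions of the BCP are the stable sets that meet the clique of every variable. Their convex hull is the face of the stable set polytope on which all these clique inequalities are tight. Adding the corresponding equations turns a relaxation for $G$ into a relaxation of the BCP of the same size.

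The subproblem $\alpha$ corresponds to assigning all vertices in the cliques of the variables that $\alpha$ assigns. If the relaxation for $G$ is exact on that subproblem, then the new relaxation is exact on $\alpha$. By Theorem 2, it therefore suffices to show that the unassigned vertices of $G$ induce a graph of tree-width at most $k$.

We compare this graph with the one in Lemma 1. For each two-valued variable, one value occurs in at most one forbidden pair. Its vertex has degree at most two, and eliminating it restores a single vertex for the variable. For a checker, we eliminate *broken* and then *left*, with the same effect. Only the triangles on the spines remain.

We proceed as in Lemma 1 until the ladders appear, and again work from the far end of each ladder. When we reach a triangle, both *pass* and *fire* are adjacent to the opposite spine node. We eliminate *pass*, *fire*, *idle*, and the opposite node, in this order. Each has degree at most three at its turn, and the result is an edge between the two preceding positions. So each ladder again shrinks to one edge between two arm nodes, and the rest of the proof of Lemma 1 applies. $\square$

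The condition $k\ge3$ is necessary. On graphs of tree-width two, the stable set polytope is described by the variable bounds and the edge and odd-cycle inequalities [5]. These inequalities have a shortest-path formulation [20], which has size $O(n^2)$ on graphs of bounded degree.

## 7 Telling the LP Which Variables Are Assigned

A point of $Q_\alpha$ does not reveal whether a coordinate is integral because search has fixed it. We now show that this missing information is the reason why the exponent of $n$ grows with $k$. We use the known device of simulating a Boolean circuit by an LP (see [2]).

**Theorem 4.** *There are a constant $C$ and a function $f$ with the following property. For every $k\ge1$, every BCP with $n$ variables and domains of size at most $d$ has a linear system of size at most $f(k)\,n^Cd^{k+1}$ whose variables include $y$ and one flag per BCP variable. Given a subproblem $\alpha$, fix $y$ as in Definition 2, and set each flag to 1 if its variable is assigned and to 0 otherwise. Then the projection onto $y$ contains all solutions that extend $\alpha$, and it equals their convex hull if $\alpha$ has width at most $k$.*

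*Proof.* Regard all domains as subsets of $[d]$. Start from the 1-exact relaxation of Theorem 1. Add $n$ bags with $k+1$ slots each, and for each bag $b$ a probability distribution $\nu_b$ on $[d]^{k+1}$.

Bodlaender's algorithm [4] yields a Boolean circuit of size $f_1(k)\,n^{O(1)}$, for some function $f_1$, that reads the flags. If the unassigned variables have tree-width at most $k$, the circuit computes a decomposition with at most $n$ bags and places the variables of each bag in its slots. It has an output for each statement in the left column below. If the width exceeds $k$, all outputs are 0.

| Statement | Equations that it activates |
|---|---|
| Slot $p$ of bag $b$ holds $X$. | The marginal of $\nu_b$ on $p$ is $y_{X,\cdot}$. |
| Slots $p,p'$ of bag $b$ hold the scope of a given constraint. | The marginal of $\nu_b$ on $p,p'$ is the distribution of that scope. |
| Bags $b,b'$ are adjacent, and their common variables are described by a given partial matching of slots. | The marginals of $\nu_b$ and $\nu_{b'}$ on the matched slots agree. |

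Encode each NOT gate by $w=1-u$, and each AND gate by $0\le w$, $w\le u$, $w\le v$, and $w\ge u+v-1$. Once the flags are set, these constraints force all gates to their correct values. An equation $e=0$ that is activated by the output $w$ is posted as $w-1\le e\le1-w$. Each such $e$ is a difference of two probabilities, so this is no restriction when $w=0$.

There are at most $f_2(k)\,n^3$ outputs, for some function $f_2$, and each activates at most $d^{k+1}$ equations. This gives the stated size.

Every solution that extends $\alpha$ gives a feasible point in which all distributions are point masses. If $\alpha$ has width at most $k$, the active equations supply the consistent bag distributions that the proof of Theorem 1 uses, and exactness follows as it does there. $\square$

## 8 Summary and Future Work

We have determined the exponent in the size of a linear relaxation that is exact on all subproblems of tree-width at most $k$, when search only fixes the assigned variables. For networks of maximum degree three and any fixed domain size $d\ge3$, the worst-case exponent of $n$ is 1 for $k=1$ and $k+1$ for all $k\ge2$. For $k\ge2$ and $3\le d\le\exp(n^\delta)$, the Sherali-Adams-like formulation is optimal in the worst case up to a factor $(nd)^\varepsilon$. An exponent of $n$ that is independent of $k$ becomes possible when the LP is told which variables are assigned.

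Several questions are left open. Our argument uses only which slacks are zero, so it does not cover semidefinite relaxations, or linear ones that are allowed a small integrality gap. It also does not cover the weaker requirement that the LP merely detect infeasible subproblems. Finally, our networks rely on routers with many short disjoint paths, and these are far from planar. We do not know whether BCPs with planar networks have $k$-exact relaxations of size $f(k,d)\,n^{O(1)}$.
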